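# A Short Proof of Global Convergence to Local Minmax Equilibrium in Nonconvex-PŁ Zero-Sum Games

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit a theorem of Fiez, Ratliff, Mazumdar, Faulkner, and Narang on gradient descent-ascent with timescale separation (τ-GDA). It concerns zero-sum games whose inner maximization problem is Polyak-Łojasiewicz (PŁ) or strongly concave (SC), and asserts convergence to a stable strict local minmax equilibrium from almost every initial point. We give a short, self-contained proof for the same games and the same learning rates. The proof applies one descent inequality twice: to the game, and to its quadratic Taylor polynomial at a critical point. It needs no stable manifold theorem, matrix inertia theory, or Danskin-type theorem. The published statement omits the possibility that the iterates tend to infinity. We show by example that this alternative must be included, and prove that it is the only one.

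## 1 Introduction

Consider the zero-sum game

$$\min_{x\in\mathbb R^{d_1}}\max_{y\in\mathbb R^{d_2}} f(x,y),$$

where $f$ is $C^2$, no convexity is assumed in $x$, and $f(x,\cdot)$ is PŁ or SC. In τ-GDA, the two players take simultaneous gradient steps with learning rates $\gamma$ and $\tau\gamma$. Most guarantees for this method concern stationarity. The main result of Fiez et al. [7, Theorem 2] also identifies the limit: under a strict saddle assumption, it is almost surely a stable strict local minmax equilibrium.

Their argument combines three separate tools. A potential function excludes cycling, inertia theory classifies the stable points, and a theorem based on invariant manifolds shows that the other critical points are avoided. We show that the potential function can do all three jobs.

### 1.1 Contributions

1) In Lemma 1, we prove that the potential decreases, using two Taylor estimates. The function $\max_y f(\cdot,y)$ is never differentiated.

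2) In Theorem 1, we apply Lemma 1 to the quadratic Taylor polynomial at a nondegenerate critical point. Its potential is a quadratic form. If this form is positive definite, the point is a stable strict local minmax equilibrium. Otherwise, Fubini's theorem shows that the point attracts a null set.

3) In Theorem 2, we deduce the global result. Corollary 1 adds that no trajectory tends to infinity when $\max_y f(\cdot,y)$ is coercive.

The proofs use only calculus, linear algebra, and basic facts about Lebesgue measure. No cited result is assumed.

### 1.2 Motivation for the Statement

Read literally, [7, Theorem 2] claims convergence from almost every initial point, with no boundedness hypothesis. In that form it is false.

**Example 1.** Let $f(x,y)=u(x)-y^2/2$ on $\mathbb R^2$, with $u(x)=x^2e^{-x^2}$. This game is SC in $y$ and has a bounded Hessian. Since $u'(x)=2x(1-x^2)e^{-x^2}$, its critical points are the origin and $(\pm1,0)$. We have $u''(0)=2$ and $u''(\pm1)=-4/e$, so the origin is a stable strict local minmax equilibrium and the other two points are strict saddles. Thus all hypotheses of [7, Theorem 2] hold, and the potential used there is nonnegative. However, if $x_0>1$, then $x_{k+1}=x_k-\gamma u'(x_k)$ is increasing. A finite limit would be a zero of $u'$, so $x_k\to\infty$ for every $\gamma>0$.

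Our Theorem 2 therefore keeps the hypotheses of [7] and proves its conclusion for almost every trajectory that does not tend to infinity. This recovers the published statement in every game for which that statement is true.

### 1.3 Organization

Section 2 reviews earlier work, and Section 3 sets up the problem and states the descent inequality. Sections 4 and 5 contain the local and global results. Section 6 comments on their scope. All proofs are in the appendix.

## 2 Related Work

The closest work is [7], whose proof is the only earlier one of this theorem that we know. Table 1 compares the two arguments.

*Table 1: Tools used at each stage.*

| Stage | Fiez et al. [7] | This paper |
|---|---|---|
| The potential decreases | Cited error bound; cited Danskin-type theorem and smoothness of $\max_y f$ | Error bound, proved here; two Taylor estimates |
| Limits are minmax | Lyapunov equations, an inertia theorem, block congruences | The potential of the quadratic game |
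| Other points are avoided | Cited avoidance theorem [15], resting on the center-stable manifold theorem | The same potential and Fubini's theorem |

**Nonconvex-Nonconcave Zero-Sum Games.** Local stability of τ-GDA is linked to local minmax equilibria in [6, 10]. Li et al. [14] determine the timescale separation needed for local convergence. They too work with quadratic games, by estimating eigenvalues. Recent methods for finding local minmax points in general games [2, 9] use algorithms other than τ-GDA.

**Nonconvex-PŁ and Nonconvex-SC Zero-Sum Games.** Potentials combining $f$ with $\max_y f$ appear in [3, 7, 19]. Ours is, up to an affine change, the one chosen by Cho and Yun [3]. These analyses use the smoothness of $\max_y f$ established in [17]. The error bound for PŁ functions is known [11], and our proof of it is the standard penalization argument in the style of Ekeland [5]; see also [4]. Ha [8] shows that a timescale separation quadratic in the condition number is necessary in general for nonconvex-PŁ games.

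**Escaping Saddle Points.** Avoidance proofs usually obtain a local null set from a center-stable manifold theorem, or a variant of it, and pull that set back along the iteration [12, 15, 16]. We borrow the pullback step from Lee et al. [12]. For the local step we use a quadratic form that is monotone along differences of trajectories. This is a classical device in hyperbolic dynamics; see Lewowicz [13] and Zgliczyński [20]. Our observation is that the descent inequality already supplies such a form, and that the same form certifies the minmax conditions.

## 3 Preliminaries

**Notation.** Write $z=(x,y)\in\mathbb R^d$, where $d=d_1+d_2$. The symbols $\nabla_1$ and $\nabla_2$ denote gradients in $x$ and $y$. Norms are Euclidean or the induced operator norms. "Null" and "almost every" refer to Lebesgue measure.

**Classes of Games.** The hypotheses are those of [7].

**Assumption 1.** *The function $f$ is $C^2$, and for $i=1,2$ and all $x,x',y,y'$,*

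$$\|\nabla_i f(x,y)-\nabla_i f(x',y')\|\le L_i\big(\|x-x'\|+\|y-y'\|\big).\tag{1}$$

Set $L=L_1+L_2$. The block diagonal part of $\nabla^2f$ has norm at most $\max\{L_1,L_2\}$. By symmetry of the Hessian, its off-diagonal part has norm at most $\min\{L_1,L_2\}$. Hence $\nabla f$ is $L$-Lipschitz.

**Definition 1** (Nonconvex-PŁ Game). *The game is nonconvex-PŁ with constant $\mu>0$ if the maximum $\phi(x)=\max_y f(x,y)$ is attained for every $x$, and*

$$f(x,w)-f(x,y)\le\frac1{2\mu}\|\nabla_2f(x,y)\|^2\qquad\text{for all }x,y,w.\tag{2}$$

If $f(x,\cdot)$ is $\mu$-SC, its maximum is attained, and (2) follows from

$$f(x,w)-f(x,y)\le\langle\nabla_2f(x,y),w-y\rangle-\tfrac\mu2\|w-y\|^2.$$

It therefore suffices to treat the PŁ case.

**Learning Dynamics.** The τ-GDA iteration is $z_{k+1}=Tz_k$, where

$$T(x,y)=\big(x-\gamma\nabla_1f(x,y),\ y+\tau\gamma\nabla_2f(x,y)\big).\tag{3}$$

Put $\kappa=L_1/\mu$ and, as in [7], $L_4=L_1+\kappa L_2$. We take $\gamma,\tau>0$ with

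$$\tau\ge7\kappa^2,\qquad \gamma<\min\Big\{\frac1{2L},\frac1{2\tau L},\frac1{2L_4}\Big\}.\tag{4}$$

This is the whole range of [7, Theorem 2], where the first condition is written as $\tau\ge\Gamma^{-1}\kappa^2$ for some $\Gamma\in(0,1/7]$.

**Stationarity Notions.** A point $z^*$ is *critical* if $\nabla f(z^*)=0$, and *nondegenerate* if in addition $\nabla^2f(z^*)$ is invertible. The continuous-time limit of τ-GDA has linearization $-J_\tau(z^*)$, where

$$J_\tau(z^*)=\operatorname{blockdiag}(I,-\tau I)\,\nabla^2f(z^*).$$

A critical point is *stable* if all eigenvalues of $J_\tau(z^*)$ have positive real part.

**Assumption 2** (Strict Saddle Property). *At each critical point that is not stable, $J_\tau$ has an eigenvalue with negative real part and none on the imaginary axis.*

Under Assumption 2, zero is never an eigenvalue of $J_\tau$ at a critical point. So every critical point is nondegenerate, and this is the only consequence we use.

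**Equilibrium Notions.** We use the second-order definition adopted in [7].

**Definition 2** (Strict Local Minmax Equilibrium). *A critical point is a strict local minmax equilibrium if, at that point,*

$$\nabla_2^2f\prec0\qquad\text{and}\qquad S:=\nabla_1^2f-\nabla_{12}f\,(\nabla_2^2f)^{-1}(\nabla_{12}f)^\top\succ0.$$

**The Potential.** Both the local and the global analysis rest on the following inequality, proved in Appendix A.

**Lemma 1.** *In a nonconvex-PŁ game satisfying Assumption 1, let $\Phi(x,y)=\phi(x)-\frac15f(x,y)$. If (4) holds, there is $c>0$ such that*

$$\Phi(Tz)\le\Phi(z)-c\|\nabla f(z)\|^2\qquad\text{for all }z.\tag{5}$$

The lemma does not require $\Phi$ to be bounded below. This matters in the next section.

## 4 Local Stability Analysis

The *basin* of a critical point $z^*$ is the set $\{z:T^kz\to z^*\}$.

**Theorem 1.** *In a nonconvex-PŁ/SC game satisfying Assumption 1, suppose that (4) holds, and let $z^*$ be a nondegenerate critical point. Then $z^*$ is a stable strict local minmax equilibrium, or its basin is null.*

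The proof, in Appendix B, starts from the fact that (1) and (2) are unchanged by zooming in on $z^*$. The quadratic Taylor polynomial of $f$ is thus a game of the same class, and its τ-GDA map is the linearization of $T$. Lemma 1 then gives a quadratic form that strictly decreases under this linearization. The two cases of the theorem correspond to whether or not this form is positive definite.

**Remark 1.** The PŁ condition alone does not force $\nabla_2^2f\prec0$ at critical points, although this is asserted in [7, Lemma 8]. A counterexample is $f(x,y_1,y_2)=x^2-y_1^2$. Our proof obtains negative definiteness from the PŁ condition together with nondegeneracy.

## 5 Convergence Analysis

Applied to $f$ itself, Lemma 1 shows that every trajectory with a cluster point converges. Theorem 1 then identifies the limit, giving the main result.

**Theorem 2.** *In a nonconvex-PŁ/SC game satisfying Assumptions 1–2, run τ-GDA with parameters satisfying (4). For almost every initial point, either $\|z_k\|\to\infty$, or $z_k$ converges to a strict local minmax equilibrium that is stable for the continuous-time dynamics.*

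Example 1 shows that the first alternative cannot be deleted. A growth condition on the minimizing player's objective excludes it.

**Corollary 1.** *In the setting of Theorem 2, suppose that $\phi(x)\to\infty$ as $\|x\|\to\infty$. Then τ-GDA converges to a stable strict local minmax equilibrium from almost every initial point.*

Both results are proved in Appendix C.

## 6 Discussion

The argument works because the class of games is closed under passing to the quadratic Taylor polynomial at a nondegenerate critical point. A descent inequality for the whole class therefore contains the local theory needed for global convergence. The local conclusions obtained this way are confined to the range (4). The separate stability statement for arbitrary $\tau>0$ in [7, Theorem 1] is neither used nor reproved here, and we do not treat stochastic gradients.

# Appendix

## A Preliminaries

### A.1 Polyak-Łojasiewicz Functions

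**Lemma 2** (Error Bound). *In a nonconvex-PŁ game, for every $(x,y)$ there is a maximizer $w$ of $f(x,\cdot)$ with $\mu\|w-y\|\le\|\nabla_2f(x,y)\|$.*

*Proof.* Let $h=\phi(x)-f(x,\cdot)\ge0$. By (2), $\|\nabla\sqrt h\|\ge\sqrt{\mu/2}$ wherever $h>0$. Fix $0<\theta<\sqrt{\mu/2}$, and let $v$ minimize the continuous coercive function $\sqrt{h(\cdot)}+\theta\|\cdot-y\|$. Then $h(v)=0$, since otherwise a small step along $-\nabla\sqrt h(v)$ would lower this function. Comparing its values at $v$ and $y$ gives

$$\theta\operatorname{dist}(y,\{h=0\})\le\theta\|v-y\|\le\sqrt{h(y)}\le\frac{\|\nabla_2f(x,y)\|}{\sqrt{2\mu}}.$$

Let $\theta\uparrow\sqrt{\mu/2}$, and take for $w$ a point of the closed set $\{h=0\}$ nearest to $y$. □

### A.2 Proof of Lemma 1

Let $z=(x,y)$, $a=\|\nabla_1f(z)\|$, $b=\|\nabla_2f(z)\|$, and $x^+=x-\gamma\nabla_1f(z)$. By Lemma 2 and (1), the function $f(x^+,\cdot)$ has a maximizer $w$ with

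$$\mu\|w-y\|\le\|\nabla_2f(x^+,y)\|\le b+\gamma L_2a.$$

Hence $\|\nabla_1f(x,w)-\nabla_1f(z)\|\le\kappa(b+\gamma L_2a)$. Taylor's inequality for $f(\cdot,w)$, followed by $\gamma L_4<1/2$, gives

$$\begin{aligned}
\phi(x^+)-\phi(x)&\le f(x^+,w)-f(x,w)\\
&\le-\gamma a^2+\gamma\kappa a(b+\gamma L_2a)+\tfrac12L_1\gamma^2a^2\\
&\le-\tfrac12\gamma a^2+\gamma\kappa ab.
\end{aligned}\tag{6}$$

Taylor's inequality for $f$, followed by $\gamma L<1/2$ and $\tau\gamma L<1/2$, gives

$$f(z)-f(Tz)\le\gamma a^2-\tau\gamma b^2+\tfrac L2(\gamma^2a^2+\tau^2\gamma^2b^2)\le\tfrac54\gamma a^2-\tfrac34\tau\gamma b^2.\tag{7}$$

Adding one fifth of (7) to (6), we obtain

$$\Phi(Tz)-\Phi(z)\le-\gamma\Big[\big(\tfrac a2-\kappa b\big)^2+\big(\tfrac3{20}\tau-\kappa^2\big)b^2\Big].$$

Since $\kappa^2\le\tau/7<3\tau/20$, the bracket is a positive definite quadratic form in $(a,b)$. As $a^2+b^2=\|\nabla f(z)\|^2$, this proves (5). □

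## B Stability Analysis: Proof of Theorem 1

Translate so that $z^*=0$ and $f(0)=0$. Write

$$H=\nabla^2f(0)=\begin{bmatrix}A&B\\B^\top&-C\end{bmatrix},\qquad \hat f(z)=\tfrac12z^\top Hz.$$

**The quadratic game.** The functions $\epsilon^{-2}f(\epsilon z)$ satisfy (1) and (2) with the same constants as $f$. As $\epsilon\to0$, they and their gradients converge pointwise to $\hat f$ and $\nabla\hat f$. So $\hat f$ satisfies (1) and (2) as well.

By (2), each $\hat f(x,\cdot)$ is bounded above, so $C\succeq0$. If $Cv=0$, then $t\mapsto\hat f(Bv,tv)$ is affine with slope $\|Bv\|^2$, which forces $Bv=0$. Then $H(0,v)=0$, and $v=0$ by nondegeneracy. Thus $C\succ0$, and $\hat f(x,\cdot)$ attains its maximum at $y=C^{-1}B^\top x$. The maximum value is $\frac12x^\top Sx$, where $S=A+BC^{-1}B^\top$ is the matrix in Definition 2.

Lemma 1 therefore applies to $\hat f$. The τ-GDA map and the potential of this game are

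$$M=DT(0)=I-\gamma J_\tau(0),\qquad Q(x,y)=\tfrac12x^\top Sx-\tfrac15\hat f(x,y).$$

Since $\nabla\hat f(v)=Hv$ and $H$ is invertible, the lemma gives

$$Q(Mv)<Q(v)\qquad\text{for all }v\in\mathbb R^d\setminus\{0\}.\tag{8}$$

**Case 1: $Q$ is positive definite.** Then $S\succ0$, because $Q(x,C^{-1}B^\top x)=\frac25x^\top Sx$. Together with $C\succ0$, this makes $0$ a strict local minmax equilibrium. By (8) and compactness of the unit sphere, $M$ is a strict contraction in the norm $\sqrt Q$. Every eigenvalue $\lambda$ of $J_\tau(0)$ therefore satisfies $|1-\gamma\lambda|<1$, so $\operatorname{Re}\lambda>0$. Hence $0$ is stable.

**Case 2: $Q(e)\le0$ for some $e\ne0$.** By compactness of the unit sphere, (8) remains true for all matrices near $M$. For $z,z'$ in a sufficiently small ball $U$ centered at $0$, we have $Tz-Tz'=N(z-z')$, where $N=\int_0^1DT(z'+t(z-z'))\,dt$ is such a matrix. Thus

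$$Q(Tz-Tz')<Q(z-z')\qquad\text{for distinct }z,z'\in U.\tag{9}$$

Let $W$ be the Borel set of points whose trajectories stay in $U$ and converge to $0$. Take distinct $z,z'\in W$. By (9), the sequence $Q(T^kz-T^kz')$ is nonincreasing and drops strictly at the first step. Its limit is $0$, so $Q(z-z')>0$. In particular, $z-z'$ is not a multiple of $e$. So $W$ meets each line parallel to $e$ at most once, and $W$ is null by Fubini's theorem.

Finally, $z\mapsto Tz-z$ is Lipschitz with constant $\gamma\max\{1,\tau\}L<1/2$. Hence $\|Tz-Tz'\|\ge\frac12\|z-z'\|$ for all $z,z'\in\mathbb R^d$. So $T$ has a Lipschitz inverse on its range, and preimages of null sets under $T$ are null. The basin of $0$ equals $\bigcup_{k\ge0}T^{-k}(W)$, and is therefore null. □

## C Convergence Analysis for Nonconvex-PŁ Zero-Sum Games

### C.1 Proof of Theorem 2

By Assumption 2, all critical points are nondegenerate. They are therefore isolated, and there are at most countably many. By Theorem 1, the basins of those that are not stable strict local minmax equilibria have a null union. It remains to show that every trajectory with $\|z_k\|\not\to\infty$ converges to a critical point.

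Such a trajectory has a cluster point $z^*$. The function $\Phi$ is a supremum of continuous functions, so it is lower semicontinuous. Since $\Phi(z_k)$ is nonincreasing, it follows that $\Phi(z_k)\ge\Phi(z^*)$ for all $k$. Summing (5) gives $\nabla f(z_k)\to0$. Hence $z^*$ is critical and $z_{k+1}-z_k\to0$.

Take any $r>0$ small enough that the compact shell $r\le\|z-z^*\|\le2r$ contains no critical point. Then $\|\nabla f\|$ has a positive minimum on the shell. From some index on, the trajectory therefore avoids the shell and takes steps shorter than $r$. After that index it enters the ball $\|z-z^*\|<r$, because $z^*$ is a cluster point, and it can never leave. Since $r$ can be arbitrarily small, $z_k\to z^*$. □

### C.2 Proof of Corollary 1

By Theorem 2, it suffices to show that every trajectory is bounded. The lower semicontinuous coercive function $\phi$ has a minimizer $\bar x$. Since

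$$\Phi=\tfrac45\phi+\tfrac15(\phi-f)\ge\tfrac45\phi,$$

inequality (5) shows that $x_k$ is bounded and $\nabla f(z_k)\to0$. Let $Y=\operatorname{argmax}_yf(\bar x,y)$. By Lemma 2 and (1),

$$\mu\operatorname{dist}(y_k,Y)\le\|\nabla_2f(z_k)\|+L_2\|x_k-\bar x\|,$$

and the right side is bounded. We finish by showing that $Y$ is a single point.

Every point of $\{\bar x\}\times Y$ minimizes $\Phi$, and so is critical by (5). Hence $Y$ is discrete.

The set $Y$ is also connected. This is a known consequence of Polyak's convergence estimate [18]; see [1] for the structure of such sets. To prove it, put $h=\phi(\bar x)-f(\bar x,\cdot)$, $\eta=1/(L_2+\mu)$, and $Gy=y-\eta\nabla h(y)$. Taylor's inequality gives $0\le h(Gy)\le h(y)-\frac\eta2\|\nabla h(y)\|^2$. Together with (2), this yields

$$h(Gy)\le(1-\eta\mu)h(y),\qquad\|Gy-y\|^2\le2\eta h(y).$$

The iterates $G^n$ thus converge locally uniformly to a continuous map $\mathbb R^{d_2}\to Y$ that fixes $Y$ pointwise. So $Y$ is a continuous image of $\mathbb R^{d_2}$. Being both connected and discrete, it is a single point. □
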